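# THREE, FOUR, OR FIVE GROUPS: SHARP RATES FOR RECOVERING SHARED GENERATORS FROM TIED ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared vector fields can be told apart by switching them on in groups and intersecting the subspaces that the groups reveal. With on/off groups, Sperner's theorem requires at least $\log_2K$ groups for $K$ fields. We determine how far this number falls when a group may also impose known linear ties among its coefficients. We work in the linear short-time model with $K\ge8$ well-conditioned directions in $\mathbb R^H$, hidden Gaussian coefficients of unknown but well-conditioned covariance, and Gaussian noise of fixed size. Error is the mean squared sine between true and estimated directions. Three groups leave constant error at every sample size. With four groups and $n\gtrsim H+K^3$ samples, the minimax error over all designs has order $(H+K\log K)/n$. With five groups and $n\gtrsim H$, it has order $H/n$, and no larger number of groups improves this order. Both upper bounds use explicit designs that tie fields only in pairs. The logarithm follows from a spectral inequality for arbitrary systems of four subspaces.

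## 1 INTRODUCTION

Suppose an experiment can push a system along 1,000 unknown directions. Each protocol activates some of them, with strengths that vary between trials and are not recorded. How many protocols are needed to tell the directions apart?

Anonymous (2027) answers this question for the generators of a shared neural flow. A group of short-time observations reveals the span of its active fields. Theorem 1 of that paper identifies the directions exactly when each field is active without each other field in some group. Its Eq. (19) concludes that $R$ groups identify at most $\binom{R}{\lfloor R/2\rfloor}$ directions. The experiment above therefore needs 13 groups.

That bound treats each field as either free or off. A protocol can also deliver two perturbations in a fixed ratio, so that they share one hidden strength. Consider splitting the fields into two equal halves and observing each half alone. A third group pairs the halves at equal strengths, which forces any remaining change of basis to be the same on both. A fourth uses the same pairs with distinct ratios, which forces that change to be diagonal. This classical construction identifies arbitrarily many directions. It is sensitive to noise, because many ratios in a bounded interval must lie close together. We ask whether another choice of four groups avoids this loss, and what a fifth group adds.

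Table 1 gives the answer. The lower bounds allow arbitrary linear ties, while the upper bounds need only pairs.

**Table 1:** What a fixed number of groups can do. The last column is Theorem 1, for $K\ge8$ in the model of Section 3.1.

| Groups | Most directions identified by on/off groups | Minimax error with known ties |
|---|---|---|
| 3 | 3 | constant, for every $n$ |
| 4 | 6 | $(H+K\log K)/n$, for $n\gtrsim H+K^3$ |
| 5 | 10 | $H/n$, for $n\gtrsim H$ |
| $R>5$ | $\binom{R}{\lfloor R/2\rfloor}$ | $H/n$, for $n\gtrsim H$ |

Three results produce these rates:

- **An obstruction for every four groups.** Any four subspaces in high dimension are nearly preserved by many changes of basis. Theorem 2 quantifies this without assuming genericity or a lower bound on the angles between the subspaces.
- **A four-group design that meets it.** Pairing the fields along a path, with square-root ratios, attains the obstruction up to a constant (Proposition 1).
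- **Dimension-free stability with five groups.** Pairs with ratios 1, 2, and 3 turn subspace error $\varepsilon$ into root-mean-square direction error $O(\varepsilon)$ for well-conditioned dictionaries, uniformly in $K$ (Theorem 3).

## 2 RELATED WORK

Novikov & White (2023) recover dictionary atoms by intersecting support subspaces. Anonymous (2027) describes the ambiguity left by any prescribed support family and gives finite-sample upper bounds. Lee et al. (2026) recover a mixing matrix from logarithmically many environments through column-space intersections. They also handle unknown targets and a latent causal graph, which we do not. All three use coordinate supports, so our designs do not contradict their requirements. Joint diagonalization can work with two environments, but it needs uncorrelated sources (Pham & Cardoso, 2001). Our coefficients may have unknown correlations.

Exact identification by a bounded number of subspaces is classical. Brenner (1967) studied the algebras preserving a few subspaces, and Gelfand & Ponomarev (1972) classified systems of four. The graph construction above and the dimension count for three subspaces come from this theory. Elek (2017) and Eckert (2020) study approximate decompositions of tame and wild representations, with error measured by dimension. We measure error in norm and determine its statistical cost.

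The closest analytic result is due to Angel & Schechtman (2015). They find a sharp $\sqrt{\log m}$ factor when an $m\times m$ traceless matrix is written as a commutator, with one factor measured in Hilbert–Schmidt norm. Their upper bound sums inverse squared distances between planar eigenvalues of a normal matrix. Their lower bound treats one specially chosen target. Our logarithm has the same planar origin, but Theorem 2 bounds a resolvent trace for every configuration, including nonnormal and degenerate ones. We handle these with the regularization theorem of Banks et al. (2021).

Our four-group design uses the ladder operators of the fuzzy sphere (Madore, 1992). Our five-group design uses the known passage from group expansion to matrix expansion (Harrow, 2008; Lubotzky & Zelmanov, 2008), adapted to positive pair ties and every $K\ge8$. To our knowledge, Theorem 2 and the resulting minimax classification are new.

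## 3 METHOD

### 3.1 OBSERVATIONS AND RISK

The dictionary $V=[v_1,\dots,v_K]\in\mathbb R^{H\times K}$, $H\ge K$, stacks the field values at fixed probe states. A *design* is a known list of subspaces $E_1,\dots,E_R\subseteq\mathbb R^K$. Write $d_r=\dim E_r$, let $P_r$ project orthogonally onto $E_r$, and put $Q_r=I-P_r$. Group $r$ acts through $W_r=VE_r$, whose orthogonal projector is $\Pi_r$.

An on/off design uses coordinate subspaces. A design is *paired* if each $E_r$ is spanned by nonnegative vectors with disjoint supports of size at most two.

Group $r$ supplies $n_r$ samples

$$
y=Va+\nu\xi,\qquad a\sim\mathcal N(0,\Sigma_r),\qquad \xi\sim\mathcal N(0,I_H), \tag{1}
$$

with all draws independent and $n=\sum_rn_r$. Only $y$ and its group label are observed. The noise level $\nu>0$ is fixed. The unknown parameters satisfy

$$
\tfrac12\le\sigma_{\min}(V)\le\|V\|_{\rm op}\le2,\qquad \tfrac14P_r\preceq\Sigma_r\preceq4P_r. \tag{2}
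$$

Equation (1) is the sampling model of Anonymous (2027, Theorem 3) without its finite-duration bias. We measure error by

$$
\ell(\widehat V,V)=\frac1K\sum_{i=1}^K\sin^2\angle(\widehat v_i,v_i).
$$

A zero estimated column is assigned an arbitrary line. Note that $\sqrt\ell$ is a metric on $K$-tuples of lines. Define

$$
\mathfrak M_R=\inf_{E_1,\dots,E_R}\ \inf_{n_1+\dots+n_R=n}\ \inf_{\widehat V}\ \sup_{(V,\Sigma_r)\text{ satisfying (2)}}\mathbb E\,\ell(\widehat V,V).
$$

Positive constants $c,C$ may change between occurrences. They are absolute in deterministic statements and depend only on $\nu$ in statistical ones.

### 3.2 THE DESIGN OPERATOR

A matrix $B$ maps $E_r$ into itself exactly when $Q_rBP_r=0$. Set

$$
\mathcal TB=(Q_rBP_r)_{r=1}^R,\qquad \|\mathcal TB\|^2=\sum_r\|Q_rBP_r\|_F^2,\qquad \mathcal L=\mathcal T^*\mathcal T. \tag{3}
$$

The kernel of $\mathcal L$ describes exact ambiguity. Its small eigenvalues describe changes of basis that are hard to detect. For an on/off design, $e_je_i^\top$ is an eigenvector, and its eigenvalue counts the groups containing $i$ but not $j$. Thus $\mathcal L$ extends the incidence gaps of Anonymous (2027, Eq. (20)). Counting equations gives

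$$
\dim\ker\mathcal L\ \ge\ K^2-\sum_rd_r(K-d_r). \tag{4}
$$

### 3.3 TWO PAIRED DESIGNS

Both designs split the coordinate vectors into two sets, written $e_\bullet$ and $f_\bullet$. They take $E_1=\operatorname{span}(e_\bullet)$ and $E_2=\operatorname{span}(f_\bullet)$, so $P_1+P_2=I$.

**Four groups.** For $K=2m+1$, use coordinates $e_0,\dots,e_{m-1},f_0,\dots,f_m$ and set

$$
E_3=\operatorname{span}\Big\{e_k+\sqrt{\tfrac{k+1}m}\,f_{k+1}\Big\}_{k=0}^{m-1},\qquad
E_4=\operatorname{span}\Big\{e_k+\sqrt{\tfrac{m-k}m}\,f_k\Big\}_{k=0}^{m-1}. \tag{5}
$$

For $K=2m+2$, add a coordinate $e_m$ to $E_1$ and the vector $e_m+m^{-1/2}f_m$ to $E_4$.

**Five groups.** Let $m=\lfloor K/2\rfloor\ge4$, and let $p$ be the largest prime below $m$. Bertrand's postulate gives $m\le2p$. On $\Omega_0=\mathbb F_p\cup\{\infty\}$, consider the permutations $\pi(x)=-1/x$ and $\rho(x)=x+1$.

Choose $m-p-1$ distinct points $x\in\Omega_0$ and create a new point $x'$ for each. These form $\Omega_1$, so $\Omega=\Omega_0\cup\Omega_1$ has $m$ points. Let $\pi$ fix $\Omega_1$. Let $\widetilde\rho$ send $x\mapsto x'\mapsto\rho(x)$ at the chosen points and agree with $\rho$ elsewhere.

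Put $w(x)=3$ on $\Omega_1$. On $\Omega_0$, choose $w\in\{1,2\}$ constant on the orbits of $\pi$, with each value taken on at least a quarter of the points. This is possible because $|\Omega_0|\ge4$ is even and the orbits have size at most two. With $x$ ranging over $\Omega$, set

$$
E_3=\operatorname{span}\{e_x+f_x\},\quad
E_4=\operatorname{span}\{e_x+w(x)f_{\pi(x)}\},\quad
E_5=\operatorname{span}\{e_x+f_{\widetilde\rho(x)}\}. \tag{6}
$$

If $K$ is odd, add the last coordinate $e_*$ to $E_1$ and $E_3$.

### 3.4 ESTIMATORS

Samples are divided equally among the groups. Let $\widehat\Pi_r$ project onto $\widehat W_r$, the span of the leading $d_r$ eigenvectors of group $r$'s sample second-moment matrix.

For five groups, minimize

$$
\sum_r\|(I-\widehat\Pi_r)UP_r\|_F^2\quad\text{subject to }\|U\|_F=1 \tag{7}
$$

over $H\times K$ matrices supported on the first $2m$ columns. If $K$ is odd, solve the same problem separately for the last column. The minimizers supply the columns of $\widehat V$.

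For four groups and $H=K$, take any nonzero solution of the linear conditions $\widehat VE_r\subseteq\widehat W_r$. A solution exists because design (5) has $\sum_rd_r(K-d_r)=K^2-1$ for both parities. For $H>K$, use half of the samples to choose a $K$-dimensional space containing $\widehat W_1+\widehat W_2$. Project the other half onto it and apply the rule for $H=K$. All of these steps reduce to singular value decompositions of polynomial size.

## 4 HOW MANY GROUPS DOES RECOVERY NEED?

**Theorem 1 (Minimax rates by number of groups).** *Consider model (1)–(2) with $H\ge K\ge8$. There are $c,C>0$, depending only on $\nu$, such that:*

*(a) If $R\le3$, then $\mathfrak M_R\ge c$ for every $n$.*

*(b) If $n\ge C(H+K^3)$, then*

$$
c\,\frac{H+K\log K}{n}\le\mathfrak M_4\le C\,\frac{H+K\log K}{n}.
$$

*(c) If $R\ge5$ and $n\ge CH$, then $cH/n\le\mathfrak M_R\le CH/n$.*

*The paired designs and estimators of Section 3 attain the upper bounds.*

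*Remark (What the fifth group buys).* Every design pays $H/n$, even if $R$ grows with $K$. The additional $K\log K/n$ is the cost of separating the directions inside their common span with four groups. When $H$ is comparable to $K$ and $n$ is as in (b), a fifth group lowers the error by a factor of order $\log K$ at the same total sample size.

### 4.1 THE FOUR-GROUP OBSTRUCTION

For $R=4$, the count (4) need not force any kernel. It is critical, however, and the next theorem shows that many eigenvalues must then be small.

**Theorem 2 (Resolvent bound for four subspaces).** *There are absolute constants $c>0$ and $K_0$ such that, for $K\ge K_0$ and any four subspaces of $\mathbb R^K$ or $\mathbb C^K$,*

$$
\operatorname{tr}\big(\mathcal L+K^{-1/2}\,\mathrm{Id}\big)^{-1}\ \ge\ cK^2\log K. \tag{8}
$$

*Remark (Where the logarithm comes from).* Four generic half-dimensional complex subspaces split into $K/2$ planes, each carrying four lines. Four lines have one complex invariant, their cross-ratio. Since this has two real parameters, at least order $\varepsilon^2K^2$ pairs of planes have cross-ratios within $\varepsilon$. Such planes can be mixed while moving the subspaces by about $\varepsilon$, so each dyadic scale should contribute $K^2$ to (8).

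The proof must account for degenerate quadruples, nonorthogonal planes, and a few extremely small singular values that could absorb a determinant bound. Appendices A.2–A.4 address these in order. Design (5) shows that (8) has the correct order.

**Proposition 1 (A matching four-group design).** *For design (5) with $K\ge8$, there is a linear map $\mathcal R$ such that $B-\mathcal R\mathcal TB$ is a multiple of $I$ for every $B$, and*

$$
\|\mathcal R\|_{\rm op}\le CK,\qquad \|\mathcal R\|_{\rm HS}^2\le CK^2\log K.
$$

Here $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm of a map between matrix spaces. Appendix A.5 gives the proof.

### 4.2 STABILITY WITH FIVE GROUPS

Let $\mathcal Z$ be the space of diagonal matrices whose first $2\lfloor K/2\rfloor$ diagonal entries are equal.

**Theorem 3 (Dimension-free recovery).** *For design (6) with $K\ge8$,*

$$
\|\mathcal TB\|\ge c\operatorname{dist}_F(B,\mathcal Z)\qquad\text{for all }B\in\mathbb R^{K\times K}. \tag{9}
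$$

*If the singular values of $V$ lie in $[1/2,2]$ and $\max_r\|\widehat\Pi_r-\Pi_r\|_{\rm op}\le\varepsilon$, then estimator (7) satisfies $\ell(\widehat V,V)\le C\varepsilon^2$.*

*Remark (Finite duration and whole fields).* The projector errors may be arbitrary. In particular, Theorem 3 accepts the bounds of Anonymous (2027, Theorem 3), which include finite-duration bias. Exact identification needs no conditioning assumption. Under either design, two injective field dictionaries with the same group subspaces have the same image, and so differ by an element of $\ker\mathcal T$. That element is diagonal by Proposition 1 or Eq. (9).

## 5 LIMITATIONS

The ties must be known and imposed exactly, and designs are chosen before sampling. The loss averages over directions and does not give the same rate for the worst direction. The minimax statements concern the linear Gaussian model with bounded conditioning. They do not optimize observation duration.

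The four-group rate is proved for $n\gtrsim H+K^3$. Its behavior at smaller sample sizes remains open. We have not optimized the constants, so the theorems do not predict the value of $K$ at which a fifth group becomes preferable in practice.

## 6 CONCLUSION

The logarithmic number of groups required by support intersection is a property of on/off designs. With known pair ties, four groups identify any number of directions. In the model and sample range studied here, every four-group design still pays $K\log K/n$, because it must leave many changes of basis nearly invisible. Five groups remove this term and match the best order available from any number of groups.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. It reports no experiments. Appendix A contains the proofs, which have not been machine-checked.

## A PROOFS

The deterministic results come first: Theorem 2 in A.2–A.4, Proposition 1 in A.5, and Theorem 3 in A.6. Sections A.7 and A.8 deduce the upper and lower bounds of Theorem 1.

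### A.1 CITED TOOLS

Besides eigenvalue interlacing and the Davis–Kahan, Fano, and Pinsker inequalities (Bhatia, 1997; Tsybakov, 2009), we use five results.

**Regularization** (Banks et al., 2021, Theorem 1.1). For $X\in\mathbb C^{m\times m}$ and $0<t<1$, some $\widetilde X$ with $\|\widetilde X-X\|_{\rm op}\le t\|X\|_{\rm op}$ is diagonalizable with eigenvector condition number at most $4m^{3/2}(1+1/t)$.

**Weyl's product inequality** (Bhatia, 1997, Chapter II). For an invertible matrix, the product of the $q$ smallest singular values is at most the product of the $q$ smallest eigenvalue moduli.

**Carleman's inequality** (Hardy et al., 1952). For nonnegative $a_j$, $\sum_q(a_1\cdots a_q)^{1/q}\le e\sum_ja_j$.

**Selberg's expansion theorem** (Lubotzky, 1994, Section 4.4). Let $g=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $h=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. For every prime $p$ and every finite-dimensional orthogonal representation of $SL_2(\mathbb F_p)$, each vector $S$ lies within $C(\|gS-S\|+\|hS-S\|)$ of an invariant vector. The constant is absolute.

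**Concentration** (Vershynin, 2012, Theorem 5.39 and its proof). The second-moment matrix $\widehat\Sigma$ of $N$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^H$ satisfies
$$\mathbb P(\|\widehat\Sigma-\Sigma\|_{\rm op}>t\|\Sigma\|_{\rm op})\le2e^{CH-cNt^2},\qquad 0<t\le1.$$
An $H\times K$ matrix of independent signs or standard Gaussians, $H\ge K$, has expected squared operator norm at most $CH$.

### A.2 A COVERING LEMMA FOR FOUR LINES

Let $u=(u_1,\dots,u_4)$ and $u'=(u'_1,\dots,u'_4)$ be quadruples of unit vectors in $\mathbb C^2$. Let $M(u,u')$ be the $4\times4$ matrix with rows $u_r\otimes u'_r$.

**Lemma 1 (Planar covering).** *There is an absolute $C_0\ge1$ such that, for $0<\varepsilon\le1$, the quadruples can be partitioned into at most $C_0\varepsilon^{-2}$ classes, with $\sigma_{\min}(M(u,u'))\le\varepsilon$ whenever $u,u'$ lie in the same class.*

*Proof.* Write $[rs]=\det(u_r,u_s)$ and

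$$
x_1=[12][34],\qquad x_2=[13][24],\qquad x_3=[14][23].
$$

Then $|x_k|\le1$ and $x_1-x_2+x_3=0$. Primes denote the same quantities for $u'$. We claim that

$$
|\det M(u,u')|=|x_ax'_b-x_bx'_a|\qquad(a\ne b). \tag{10}
$$

The linear relation makes the right side independent of the pair $a\ne b$. Both sides scale in the same way when one vector is rescaled, or when an invertible matrix acts on one quadruple. By density it suffices to check $u=((1,0),(0,1),(1,1),(1,\lambda))$ and the analogous $u'$. There both sides equal $|\lambda-\lambda'|$.

Let $\mathrm{vol}_{123}$ be the square root of the Gram determinant of the first three rows. The fourth row has distance at least $\sigma_{\min}(M)$ from their span, so $\sigma_{\min}(M)\,\mathrm{vol}_{123}\le|\det M|$.

To bound this volume, replace $u'_4$ by $u'_3$ and $u_4$ by a unit vector orthogonal to $u_3$. The new fourth row has unit norm, so (10) gives $\mathrm{vol}_{123}\ge|[12][13]'[23]'|$. Exchanging $u$ and $u'$ and multiplying gives

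$$
\mathrm{vol}_{123}^2\ge\prod_{r<s\le3}|[rs][rs]'|.
$$

The same holds for every triple of rows, and each pair lies in two triples. Multiplying the four bounds gives

$$
\sigma_{\min}(M)\,|x_1x_2x_3x'_1x'_2x'_3|^{1/4}\le|\det M|. \tag{11}
$$

We now form the classes. If some $|[rs]|\le\varepsilon$, classify $u$ by the first such pair. This uses six classes. Within one of them, $u_r$ is within $\sqrt2\varepsilon$ of a unimodular multiple of $u_s$, and likewise for $u'$. Rows $r$ and $s$ then agree up to a phase and an error $2\sqrt2\varepsilon$. Hence $\sigma_{\min}(M)\le2\varepsilon$.

Otherwise every $|x_k|>\varepsilon^2$. Choose distinct $a,b$ with $|x_a|$ smallest and $|x_b|$ largest, and put $z=x_a/x_b$. Then $\varepsilon^2<|z|\le1$. The linear relation makes the third modulus at least $|x_b|/2$, so $|x_1x_2x_3|\ge|z||x_b|^3/2$. For two quadruples with the same $(a,b)$, Eqs. (10) and (11) yield

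$$
\sigma_{\min}(M)\le\sqrt2\,\frac{|z-z'|}{|zz'|^{1/4}}.
$$

For each integer $k\ge0$ with $2^{-k}>\varepsilon$, divide the annulus $4^{-k-1}<|z|\le4^{-k}$ into at most $C4^{-k}\varepsilon^{-2}$ cells of diameter at most $\varepsilon2^{-k}$. Classify $u$ by $(a,b)$ and the cell of $z$. Within a class, $\sigma_{\min}(M)\le2\sqrt2\varepsilon$. There are $O(\varepsilon^{-2})$ classes in total. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □

### A.3 HALF-DIMENSIONAL SUBSPACES

Singular values are listed in increasing order. Those of $\mathcal T$ are the square roots of the $K^2$ eigenvalues of $\mathcal L$.

**Lemma 2 (Regularized singular values).** *Let $E_1,\dots,E_4\subseteq\mathbb C^{2m}$ have dimension $m\ge2$. There are numbers $m^{-C}\le\tau_1\le\dots\le\tau_{4m^2}$ such that $\sigma_k(\mathcal T)\le\tau_k+Cm^{-2}$ for all $k$, and*

$$
\prod_{k=1}^q\tau_k\le\Big(\frac{2\sqrt{C_0q}}m\Big)^q\qquad\text{for }1\le q\le m^2/C_0. \tag{12}
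$$

*Proof.* **Splitting into planes.** Put $\eta=m^{-2}$. We first move each projector by $O(\eta)$ in operator norm. This moves each singular value of $\mathcal T$ by $O(\eta)$.

For $r=1,3,4$, raise to $\eta$ every principal angle between $E_r$ and $E_2$ that is below $\eta$. In the orthogonal decomposition $E_2^\perp\oplus E_2$, these subspaces become graphs $\{(x,M_rx)\}$ with $\|M_r\|_{\rm op}\le1/\eta$. Changing $M_r$ by $t$ in operator norm moves its projector by at most $t$.

Change $M_3$ by at most $\eta$ so that $A=M_3-M_1$ has singular values in $[\eta,2/\eta]$. The matrix $X=A^{-1}(M_4-M_1)$ has norm at most $2\eta^{-2}$. Regularization with $t=\eta^4/4$ gives $\widetilde X=Y\Lambda Y^{-1}$, with $\Lambda$ diagonal and $\|Y^{\pm1}\|_{\rm op}\le m^C$. Replacing $M_4$ by $M_1+A\widetilde X$ changes it by at most $\eta$.

The map $G(x,y)=(Yx,\ M_1Yx+AYy)$ satisfies $\|G^{\pm1}\|_{\rm op}\le m^C$. It carries

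$$
\{y=0\},\qquad\{x=0\},\qquad\{y=x\},\qquad\{y=\Lambda x\}
$$

onto the four perturbed subspaces. Order the source coordinates as $x_1,y_1,\dots,x_m,y_m$. Each displayed subspace is then a direct sum of one line from each coordinate plane. By QR factorization, choose orthonormal target coordinates in which $G$ is upper triangular.

**Triangular form.** Let $F_r^0$ be block diagonal, with unit $2\times1$ blocks spanning the lines of the $r$th subspace. Let $N_r^0$ be block diagonal, with unit $1\times2$ blocks annihilating them. Gram–Schmidt gives upper triangular $\Gamma_r,\Gamma'_r$ such that

$$
F_r=GF_r^0\Gamma_r,\qquad N_r=\Gamma'_rN_r^0G^{-1}
$$

have orthonormal columns and orthonormal rows, respectively. For the rows, the procedure starts from the last one. The matrices $\Gamma_r,\Gamma'_r$ and their inverses have norm at most $m^C$.

The perturbed design operator has the singular values of the square map $B\mapsto(N_rBF_r)_r$. This map factors as $\mathcal C\mathcal D\mathcal G$, where

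$$
\mathcal GB=G^{-1}BG,\qquad \mathcal DB=(N_r^0BF_r^0)_r,\qquad \mathcal C(Z_r)_r=(\Gamma'_rZ_r\Gamma_r)_r.
$$

Group coordinates by $(i,j)\in\{1,\dots,m\}^2$. In the domain this selects a $2\times2$ block of $B$, and in the target it selects the four entries $(Z_r)_{ij}$. The map $\mathcal D$ is block diagonal. For $\mathcal C$ and $\mathcal G$, output $(i,j)$ depends only on inputs $(i',j')$ with $i'\ge i$ and $j'\le j$. Ordering the pairs by $j-i$ therefore makes all three maps block triangular.

Let $\phi_{r,i}$ and $\psi_{r,i}$ be the diagonal blocks of $F_r$ and $N_r$. They are nonzero and have norm at most one. Since $N_rF_r=0$ and both factors are block upper triangular, $\psi_{r,i}\phi_{r,i}=0$. Put $u^{(i)}_r=\phi_{r,i}/\|\phi_{r,i}\|$. Then $\psi_{r,i}$ is a multiple of $(u_r^{(i)})^\top\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

The $(i,j)$ diagonal block of $\mathcal C\mathcal D\mathcal G$ is $b\mapsto(\psi_{r,i}\,b\,\phi_{r,j})_r$. Up to a unitary change of its domain, it is $M(u^{(i)},u^{(j)})$ with rows multiplied by scalars of modulus at most one. Its least singular value is therefore at most $\sigma_{\min}(M(u^{(i)},u^{(j)}))$.

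**Counting.** Obtain $\mathcal D'$ by raising the singular values of each block of $\mathcal D$ to at least $\eta/(\|\mathcal C\|_{\rm op}\|\mathcal G\|_{\rm op})$. Then $\mathcal T'=\mathcal C\mathcal D'\mathcal G$ is block triangular, lies within $\eta$ of $\mathcal C\mathcal D\mathcal G$, and has an inverse of norm at most $m^C$. Let $\tau_k$ be its singular values. Only (12) remains.

Apply Lemma 1 with $\varepsilon=\sqrt{C_0q}/m$. By Cauchy–Schwarz, at least $m^2\varepsilon^2/C_0=q$ ordered pairs $(i,j)$, including those with $i=j$, have $u^{(i)}$ and $u^{(j)}$ in the same class. Each corresponding diagonal block of $\mathcal T'$ has a singular value at most $\varepsilon+\eta\le2\varepsilon$.

Multiply $\mathcal T'$ on both sides by block diagonal unitaries that put each diagonal block in singular value form. The result is triangular and has at least $q$ eigenvalues of modulus at most $2\varepsilon$. Weyl's product inequality gives (12). □

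### A.4 PROOF OF THEOREM 2

Complexification preserves the eigenvalues of $\mathcal L$, so we work over $\mathbb C$. Write $\sigma_k=\sigma_k(\mathcal T)$ and $\delta=K^{-1/4}$, and let $k_1$ count the $\sigma_k\le\delta$. If $k_1\ge K^{3/2}\log K$, the trace in (8) is at least $k_1/(2\delta^2)\ge\frac12K^2\log K$. Assume that $k_1$ is smaller.

Equation (4) gives $\sum_r(d_r-K/2)^2\le k_1$. Put $m=\lceil K/2\rceil$ and embed $\mathbb C^K$ in $\mathbb C^{2m}$. Enlarge or shrink each $E_r$ to dimension $m$, and let $\mathcal L'$ be the operator of the new design. After padding by zeros, $P_r$ and $Q_r$ change by matrices of rank at most $\sqrt{k_1}+2$. Thus $\mathcal L'-(\mathcal L\oplus0)$ has rank at most $CK(\sqrt{k_1}+1)$. The padding adds at most $2K+1$ zero eigenvalues.

Let $k_0=\lceil K^{7/4}\log K\rceil$ and $q_1=\lfloor m^2/(2C_0)\rfloor$. For large $K$, the sum of $k_1$ and these two index shifts is at most $k_0$. Interlacing and Lemma 2, applied to the new design, give

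$$
\delta<\sigma_{k_1+j}\le\tau_{k_0+j}+\delta/2\qquad(1\le j\le q_1).
$$

Hence $\sigma_{k_1+j}^2+\delta^2\le8\tau_{k_0+j}^2$, and

$$
\operatorname{tr}(\mathcal L+\delta^2\,\mathrm{Id})^{-1}\ge\frac18\sum_{j=1}^{q_1}\tau_{k_0+j}^{-2}. \tag{13}
$$

Fix $q$ with $k_0\log K\le q\le q_1$, and put $\beta=2\sqrt{2C_0q}/m\le2$. Apply (12) at $k_0+q\le2q$, and remove the first $k_0$ factors using $\tau_1\ge m^{-C}$:

$$
\prod_{j=1}^q\tau_{k_0+j}\le m^{Ck_0}\beta^{k_0+q}\le(2m^C)^{k_0}\beta^q\le(C'\beta)^q.
$$

The last step uses $k_0\log K\le q$. The geometric mean of $\tau_{k_0+1}^{-2},\dots,\tau_{k_0+q}^{-2}$ is therefore at least $cK^2/q$. Carleman's inequality gives

$$
\sum_{j=1}^{q_1}\tau_{k_0+j}^{-2}\ \ge\ cK^2\sum_{k_0\log K\le q\le q_1}\frac1q\ \ge\ cK^2\log K,
$$

because $q_1/(k_0\log K)$ has order $K^{1/4}/\log^2K$. Together with (13), this proves (8). □

### A.5 PROOF OF PROPOSITION 1

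Call a quantity *readable* if it is a linear function of $\mathcal TB$ with operator norm bounded by an absolute constant. If the columns of $F$ lie in $E_r$ and the rows of $N$ annihilate $E_r$, then $NBF=N(Q_rBP_r)F$. This is readable when $N$ and $F$ have bounded norms.

Write $B$ in blocks according to $E_1\oplus E_2$. Groups 1 and 2 make $B_{21}$ and $B_{12}$ readable. If $E_r$ is the graph of $X$, with $\|X\|_{\rm op}\le3$, then so is

$$
B_{22}X-XB_{11}=\begin{pmatrix}-X&I\end{pmatrix}B\begin{pmatrix}I\\X\end{pmatrix}+XB_{12}X-B_{21}. \tag{14}
$$

**An exact spectrum.** For $0\le k<m$, set $X_1e_k=\sqrt{(k+1)/m}\,f_{k+1}$ and $X_2e_k=\sqrt{(m-k)/m}\,f_k$. For square matrices $S,T$ of sizes $m,m+1$, define

$$
\mathcal K(S,T)=(TX_j-X_jS)_{j=1,2}.
$$

Since $\sum_jX_jX_j^\top=I$ and $\sum_jX_j^\top X_j=\frac{m+1}mI$,

$$
\|\mathcal K(S,T)\|^2=\tfrac{m+1}m\|S\|_F^2+\|T\|_F^2-\tfrac2m\langle T,\Phi_mS\rangle,\qquad \Phi_mS=m\sum_jX_jSX_j^\top. \tag{15}
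$$

Give the homogeneous polynomials of degree $t$ in two variables the orthonormal basis $x_1^kx_2^{t-k}/\sqrt{k!(t-k)!}$. The adjoint of multiplication by $x_j$ is then $\partial_j$. From degree $m-1$ to degree $m$, this multiplication has matrix $\sqrt mX_j$. Thus $\Phi_m$ is the case $t=m$ of $\Phi_tS=\sum_jx_jS\partial_j$, where $S$ acts on degree $t-1$. Set $\Phi_0=0$. The relation $\partial_ix_j=x_j\partial_i+\delta_{ij}$ and Euler's identity give

$$
\Phi_t^*\Phi_tS=\sum_{i,j}(x_j\partial_i+\delta_{ij})S(x_i\partial_j+\delta_{ij})=\Phi_{t-1}\Phi_{t-1}^*S+2tS.
$$

By induction, $\Phi_t^*\Phi_t$ has eigenvalues $t(t+1)-l(l+1)$, for $0\le l<t$, with multiplicities $2l+1$. Indeed, passing from $\Phi_{t-1}^*\Phi_{t-1}$ to $\Phi_{t-1}\Phi_{t-1}^*$ adds $2t-1$ zeros, which supply the term $l=t-1$.

In singular bases for $\Phi_m$, Eq. (15) splits $\mathcal K^*\mathcal K$ into an identity of size $2m+1$ and $2\times2$ blocks. For each $l<m$ there are $2l+1$ blocks with trace $2+1/m$ and determinant $l(l+1)/m^2$. Their larger eigenvalue is at least one, and their smaller eigenvalue is at least $l(l+1)/(3m^2)$. The kernel is therefore spanned by $(I,I)$, and the pseudoinverse satisfies

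$$
\|\mathcal K^+\|_{\rm op}\le2m,\qquad
\|\mathcal K^+\|_{\rm HS}^2\le(m+1)^2+3m^2\sum_{l=1}^{m-1}\frac{2l+1}{l(l+1)}\le Cm^2\log m. \tag{16}
$$

**Odd $K$.** Take $S=B_{11}$ and $T=B_{22}$. By (14), $\mathcal K(S,T)$ is readable. Applying $\mathcal K^+$ returns $(S-bI,T-bI)$ for one scalar $b$. With the off-diagonal blocks, this defines $\mathcal R$, and (16) gives its bounds.

**Even $K$.** Keep $T=B_{22}$. Let $S$ be the leading $m\times m$ block of $B_{11}$, and let $z^\top$ consist of the first $m$ entries of its last row. In the coordinate order $(e_0,\dots,e_{m-1})$, $e_m$, $(f_0,\dots,f_m)$, the space $E_3$ consists of the vectors $(x,0,X_1x)$. The rows $(0,1,0)$ and $(-X_1,0,I)$ annihilate it. Hence $z$ and $TX_1-X_1S$ are readable.

The space $E_4$ is the graph of the square diagonal matrix $Y=[X_2,\ m^{-1/2}f_m]$, with $\|Y^{-1}\|_{\rm op}=\sqrt m$. By (14), $\Theta=TY-YB_{11}$ is readable. Its first $m$ columns are $TX_2-X_2S-m^{-1/2}f_mz^\top$. So $\mathcal K(S,T)$ is again readable, and $\mathcal K^+$ returns $(S-bI,T-bI)$. The remaining column is

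$$
(B_{11}-bI)e_m=m^{-1/2}Y^{-1}(T-bI)f_m-Y^{-1}\Theta e_m.
$$

The first term is a contraction applied to $T-bI$. As a function of $\mathcal TB$, the second has operator norm at most $C\sqrt m$ and rank at most $m+1$. Its squared Hilbert–Schmidt norm is therefore $O(m^2)$. Both bounds follow from (16). □

### A.6 PROOF OF THEOREM 3

**The gap for even $K$.** Put $\eta=\|\mathcal TB\|$ and $S=B_{11}$. Here $O(\eta)$ refers to the Frobenius norm. Identify permutations with their matrices, and let $D=\operatorname{diag}(w)$. The last three groups are the graphs of $I$, $D\pi$, and $\widetilde\rho$. By (14),

$$
B_{12},\quad B_{21},\quad B_{22}-S,\quad [S,D\pi],\quad[S,\widetilde\rho]
$$

are all $O(\eta)$. Consequently $S$ commutes up to $O(\eta)$ with any fixed noncommutative polynomial in $D\pi$ and $\widetilde\rho$.

Let $J_0,J_1$ be the coordinate projectors of $\Omega_0,\Omega_1$. The matrix $(D\pi)^2=D^2$ has spectrum in $\{1,4,9\}$. Interpolation expresses $D$, $D^{-1}$, $J_0$, and $J_1$ as polynomials in it, with coefficients independent of $K$. Thus $\pi$ is one of the fixed polynomials above. So is

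$$
J_0\widetilde\rho J_0+J_0\widetilde\rho J_1\widetilde\rho J_0,
$$

which equals $\rho$ on $\Omega_0$ and zero on $\Omega_1$. All these matrices commute with $J_0$. It follows that $S_0=J_0SJ_0$ commutes up to $O(\eta)$ with $\pi$, $\rho$, and $D$ on $\Omega_0$.

Apply Selberg's theorem to the conjugation action on matrices indexed by $\Omega_0$. The action on the projective line is 2-transitive, so the invariant matrices are spanned by $J_0$ and the all-ones matrix $\mathbf 1\mathbf 1^\top$ on $\Omega_0$. Hence $S_0=bJ_0+b'\mathbf 1\mathbf 1^\top+O(\eta)$. The choice of $w$ gives

$$
\|[\mathbf 1\mathbf 1^\top,D]\|_F^2=\sum_{x,y\in\Omega_0}(w(x)-w(y))^2\ge\tfrac38\|\mathbf 1\mathbf 1^\top\|_F^2.
$$

Commuting with $D$ therefore shows that $b'\mathbf 1\mathbf 1^\top=O(\eta)$.

Since $[S,J_0]=O(\eta)$, we obtain $(S-bI)J_0=O(\eta)$. Commuting with $\widetilde\rho$ gives $(S-bI)\widetilde\rho J_0=O(\eta)$. The columns of $\widetilde\rho J_0$ include every coordinate vector of $\Omega_1$. Thus $S-bI=O(\eta)$, and $B-bI=O(\eta)$.

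**The gap for odd $K$.** Write $B=\left(\begin{smallmatrix}B^\circ&u\\z^\top&t\end{smallmatrix}\right)$, separating $e_*$. Circles denote objects of the even design. Each $P_r$ is block diagonal, so

$$
\|\mathcal TB\|^2=\|\mathcal T^\circ B^\circ\|^2+\sum_{r=1,3}\|Q_r^\circ u\|^2+\sum_{r=2,4,5}\|P_r^\circ z\|^2.
$$

All principal angles between $E_1^\circ$ and $E_3^\circ$, and between $E_2^\circ$ and $E_5^\circ$, are $45^\circ$. Hence both $Q_1^\circ+Q_3^\circ$ and $P_2^\circ+P_5^\circ$ dominate $(1-2^{-1/2})I$. This proves (9).

**Recovery.** Let $J$ project onto one of the column blocks used in (7), and let $U=UJ$ be its minimizer. Because $J$ commutes with every $P_r$, we have $(I-\Pi_r)VJP_r=0$. Comparison with $VJ/\|VJ\|_F$ and the triangle inequality give

$$
\sum_r\|(I-\Pi_r)UP_r\|_F^2\le20\varepsilon^2.
$$

Write $U=VB+U_\perp$, where the columns of $U_\perp$ are orthogonal to the range of $V$. We have $\operatorname{dist}(Vx,W_r)\ge\frac12\operatorname{dist}(x,E_r)$ and $P_1+P_2=I$. The left side is therefore at least $\frac14\|\mathcal TB\|^2+\|U_\perp\|_F^2$.

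By (9), $U$ lies within $C\varepsilon$ of $VZ$ for some $Z\in\mathcal Z$. Multiplying on the right by $J$ places $U$ within $C\varepsilon$ of a multiple of $VJ$. The Frobenius angle between $U$ and $VJ$ thus has sine at most $C\varepsilon$. For some scalar $t$, it follows that $\|VJ-tU\|_F^2\le CK\varepsilon^2$. Each column in the block satisfies $\sin\angle(Ue_i,v_i)\le2\|v_i-tUe_i\|$. Summing the squares proves the claim. □

### A.7 UPPER BOUNDS IN THEOREM 1

Suppose the singular values of $V$ lie in $[1/4,2]$. The covariance of group $r$ has norm at most $16+\nu^2$, and its leading eigenspace $W_r$ has gap at least $1/64$. Concentration and Davis–Kahan give, for $0<t\le1$,

$$
\mathbb P(\|\widehat\Pi_r-\Pi_r\|_{\rm op}>t)\le2e^{CH-cn_rt^2},\qquad
\mathbb E\|\widehat\Pi_r-\Pi_r\|_{\rm op}^2\le CH/n_r. \tag{17}
$$

Theorem 3 now gives the upper bound in (c). Groups beyond the fifth receive no samples.

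**Four groups with $H=K$.** Let $\mathcal A_r$ be the event $\|\widehat\Pi_r-\Pi_r\|_{\rm op}\le c_0/K$, for a small absolute $c_0$. On this event, $\widehat W_r$ is the graph of a map $Z_r:W_r\to W_r^\perp$ with $\|Z_r\|_{\rm op}\le2\|\widehat\Pi_r-\Pi_r\|_{\rm op}$. Extend $Z_r$ by zero on $W_r^\perp$, and set $Z_r=0$ outside $\mathcal A_r$.

The law of group $r$ is invariant under every orthogonal map $O$ fixing $W_r$ pointwise. Therefore $OZ_r$ has the law of $Z_r$. Averaging over $O$ gives, for any fixed $M:W_r\to W_r^\perp$,

$$
\mathbb E\langle M,Z_r\rangle^2=\frac{\mathbb E\|Z_rM^\top\|_F^2}{K-d_r}\le\frac Cn\|M\|_F^2. \tag{18}
$$

Here we used (17) and $K-d_r\ge K/3$. Put $\widetilde Z_r=Q_rV^{-1}Z_rV$ and $\Xi=\mathcal R(\widetilde Z_rP_r)_r$. By (18), the second-moment operator of $(\widetilde Z_rP_r)_r$ has norm at most $C/n$. Proposition 1 yields

$$
\mathbb E\|\Xi\|_F^2\le CK^2\log K/n. \tag{19}
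$$

On $\bigcap_r\mathcal A_r$, let $B=V^{-1}\widehat V\ne0$. The condition $\widehat VE_r\subseteq\widehat W_r$ reads $(I-\Pi_r)VBP_r=Z_rVBP_r$. Multiply by $Q_rV^{-1}$ and use $Q_rV^{-1}\Pi_r=0$ to obtain $Q_rBP_r=\widetilde Z_rBP_r$. Writing $B=bI+B_0$ with $B_0=\mathcal R\mathcal TB$, we find

$$
B_0=b\,\Xi+\mathcal R(\widetilde Z_rB_0P_r)_r.
$$

Since $\|\mathcal R\|_{\rm op}\le CK$ and $\|\widetilde Z_r\|_{\rm op}\le16c_0/K$, a small $c_0$ makes the norm of the last term at most $\frac12\|B_0\|_F$. Thus $\|B_0\|_F\le2|b|\|\Xi\|_F$, and $B\ne0$ forces $b\ne0$. It follows that $\|\widehat V/b-V\|_F\le4\|\Xi\|_F$ and $\ell(\widehat V,V)\le C\|\Xi\|_F^2/K$.

For $n\ge CK^3$, Eq. (17) bounds the probability that some $\mathcal A_r$ fails by $8e^{-cn/K^2}\le8e^{-cn^{1/3}}\le C/n$. Since $\ell\le1$, Eq. (19) gives risk at most $CK\log K/n$.

**Four groups with $H>K$.** Let $\Pi$ project onto the space chosen from the first half of the samples. Let $\varepsilon=\max_{r=1,2}\|\widehat\Pi_r-\Pi_r\|_{\rm op}$ for that half. Every $v_i$ lies in $W_1$ or $W_2$, so

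$$
\|(I-\Pi)v_i\|\le\varepsilon\|v_i\|,\qquad\|(I-\Pi)V\|_{\rm op}\le4\varepsilon.
$$

If $\varepsilon\le1/16$, the singular values of $\Pi V$ lie in $[1/4,2]$. Conditionally on the first half, the projected second half follows model (1) in dimension $K$ with dictionary $\Pi V$. The preceding bound applies, and $\ell(\widehat V,V)\le2\ell(\widehat V,\Pi V)+2\varepsilon^2$. By (17), both $\mathbb E\varepsilon^2$ and $\mathbb P(\varepsilon>1/16)$ are at most $CH/n$. This proves the upper bound in (b). □

### A.8 LOWER BOUNDS IN THEOREM 1

Fix any design and allocation. Let $V_0\in\mathbb R^{H\times K}$ have the first $K$ coordinate vectors as columns. Consider $V=V_0+\Delta$, where $\Delta_{ii}=0$ for all $i$ and $\|\Delta\|_{\rm op}\le1/2$. Choose $\Sigma_r=(P_rV^\top VP_r)^+$. These parameters satisfy (2), and group $r$ has law $\mathcal N(0,\Pi_r+\nu^2I)$.

For two such dictionaries, the Kullback–Leibler divergence of one sample from group $r$ is $\|(I-\Pi_r)\Pi'_r\|_F^2/\{2\nu^2(1+\nu^2)\}$. Since $\Pi'_r=V'P_r(V'P_r)^+$ and $\|(V'P_r)^+\|_{\rm op}\le2$, the total divergence satisfies

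$$
\mathrm{KL}\le C\sum_rn_r\|(I-\Pi_r)(\Delta'-\Delta)P_r\|_F^2. \tag{20}
$$

Their $i$th columns are $e_i+z$ and $e_i+z'$, with $z,z'\perp e_i$ of norm at most $1/2$. These columns span area at least $\|z-z'\|$, and the product of their norms is at most $5/4$. Therefore

$$
\ell(V,V')\ge\frac{\|\Delta-\Delta'\|_F^2}{2K}. \tag{21}
$$

**At most three groups.** By (4), the matrices in $\ker\mathcal T$ with zero diagonal form a space of dimension at least $K^2/4-K\ge K^2/8$. Let $G$ be the projection of a standard Gaussian matrix onto this space. Then $\mathbb E\|G\|_F^2\ge K^2/8$. The matrix $G$ is a conditional expectation of the full Gaussian matrix, so Jensen's inequality gives $\mathbb E\|G\|_{\rm op}^2\le CK$.

The space therefore contains a matrix $B$ with $\|B\|_{\rm op}=1/2$ and $\|B\|_F^2\ge cK$. The dictionaries $V_0$ and $V_0(I+B)$ have the same subspaces $W_r$, and hence the same data law. By (21), the loss between them is at least $c$. The triangle inequality for $\sqrt\ell$ proves (a).

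**Any number of groups.** Put $N=K(H-1)\ge56$. Consider the $2^N$ matrices with zero diagonal and signs elsewhere. At least half have operator norm at most $C\sqrt H$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all sign patterns. Greedy selection gives at least $\frac12e^{N/8}\ge e^{N/10}$ matrices of bounded norm at mutual Hamming distance at least $N/4$.

Multiply them by $h=c_1/\sqrt n$ and use them as $\Delta$. They are admissible when $n\ge CH$. For small $c_1$, Eq. (20) bounds every pairwise divergence by $N/100$. By (21), every pairwise loss is at least $h^2N/(2K)$. Fano's inequality gives risk at least $cH/n$. This completes (c) and supplies the first term in (b).

**Four groups.** It remains to prove a lower bound $cK\log K/n$. For bounded $K$, this follows from the previous bound. We may therefore assume that $K$ is large.

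Let $\delta=K^{-1/4}$. Compress $\mathcal L$ to the $K\times K$ matrices with zero diagonal, and choose orthonormal eigenvectors $B_k$ with eigenvalues $\lambda_k$. This space has codimension $K$. Interlacing and Theorem 2 give

$$
\sum_k\frac1{\lambda_k+\delta^2}\ \ge\ \operatorname{tr}(\mathcal L+\delta^2\,\mathrm{Id})^{-1}-K\delta^{-2}\ \ge\ cK^2\log K. \tag{22}
$$

For a small $c_2\le1/4$, define

$$
h_k^2=\frac{c_2}{n(\lambda_k+\delta^2)},\qquad \Delta_\omega=\sum_k\omega_kh_kV_0B_k,\qquad \omega_k\in\{0,1\}.
$$

Since $n\ge K^3$ and $\delta^4=1/K$, we have $\|\Delta_\omega\|_F^2\le c_2K^2/(n\delta^2)\le c_2\delta^2$. Every vertex is therefore admissible. Its projectors satisfy

$$
\|\Pi_r^\omega-\Pi_r^0\|_{\rm op}=\|(I-\Pi_r^\omega)V_0P_r\|_{\rm op}=\|(I-\Pi_r^\omega)\Delta_\omega P_r\|_{\rm op}\le\delta.
$$

It follows that

$$
\sum_{r=1}^4\|(I-\Pi_r^\omega)V_0B_kP_r\|_F^2\le\sum_{r=1}^4\big(\|Q_rB_kP_r\|_F+\delta\big)^2\le2\lambda_k+8\delta^2.
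$$

By (20) and $n_r\le n$, vertices differing only in coordinate $k$ have divergence at most $Cc_2$. Choose $c_2$ so that this is at most $1/2$. Pinsker's inequality then bounds their total variation distance by $1/2$.

We finish with Assouad's argument. Replace an estimator by the nearest vertex $\widehat\omega$ in the metric $\sqrt\ell$, which multiplies its loss by at most four. Under the uniform prior on $\omega$, the total variation bound gives $\mathbb P(\widehat\omega_k\ne\omega_k)\ge1/4$ for every $k$. Equations (21) and (22) yield

$$
\sup_\omega\mathbb E\,\ell(\widehat V,V_0+\Delta_\omega)\ \ge\ \frac1{32K}\sum_kh_k^2\ \ge\ c\,\frac{K\log K}n.
$$

The larger of this bound and $cH/n$ is at least half their sum, which proves (b). □
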